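# A short proof of posterior contraction for rescaled Gaussian process priors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Van der Vaart and Van Zanten showed that a smooth stationary Gaussian process, suitably rescaled, is a prior whose posterior contracts at the minimax rate over a Hölder class, up to a logarithmic factor. We give an elementary and self-contained proof, with the same rate for every scaling sequence. Rounding the Taylor coefficients of the sample paths gives a finite partition of the path space. This one partition yields both the lower bound on the prior mass and the upper bound on the likelihood.

## 1. Introduction

Stationary Gaussian processes with analytic sample paths, such as the squared exponential process, are among the most widely used priors for an unknown function. If the function has only finite regularity $\alpha$, such a process $W$ is too smooth, and one replaces it by

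$$W^c_t=W_{t/c},\qquad t\in[0,1],$$

for a small constant $c$. The main theorem of Van der Vaart and Van Zanten [11, Theorem 3.1] states that in density estimation with $n$ observations, scaling constants $c_n\to0$ give the posterior contraction rate

$$\varepsilon_n=c_n^\alpha\vee\frac{\log n}{\sqrt{nc_n}}.\tag{1.1}$$

For the best choice of $c_n$ this is $(n/\log^2n)^{-\alpha/(1+2\alpha)}$. In this note we prove that theorem from first principles.

The proof in [11] identifies the reproducing kernel Hilbert space (RKHS) of $W^c$ and bounds the entropy of its unit ball. An inequality of Kuelbs and Li [8] converts this into a small deviation bound. The inequality has the unknown probability on both sides, so a preliminary estimate is needed. This comes from Li and Linde [10] and rests on the duality of entropy numbers. The proofs of both results have to be reopened to obtain uniformity in $c$. Finally, the general theory of [12] builds a sieve by Borell's inequality and appeals to the testing theorem of [4]. The multivariate extension in [13] and the sharper small deviation bounds in [1] also go through the RKHS entropy, and [13] singles out the preliminary estimate as apparently the hardest step of the small deviation bound.

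We reverse the order: the sieve comes first, and the small deviation bound is deduced from it. The number of bits needed to describe an analytic function grows only polylogarithmically with its size and with the required precision. We can therefore afford to bound the sample paths very crudely, by a multiple of $n$, and to describe them very accurately, to within $1/n$. A union bound shows that, outside an event of probability $e^{-2n}$, the path of $W^c$ lies in one of $N$ cells of diameter $1/n$, where

$$\log N\lesssim\frac{\log^2n}{c}.$$

This is used twice. First, two independent copies of $W^c$ fall in the same cell with probability at least $1/(2N)$, and their difference is distributed as $\sqrt2\,W^c$. That is the small deviation bound. Second, the likelihood of $n$ observations varies by at most a factor $e^2$ over a cell, so the numerator of the posterior reduces to a finite sum. No RKHS theory, isoperimetric or correlation inequality, construction of tests, or general contraction theorem is needed.

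The separate ingredients have precedents. Nets of piecewise Taylor polynomials go back to Kolmogorov and Tikhomirov [7], and are applied in [11] to the unit ball of the RKHS. Ghosal and Roy [5] used sieves defined by derivatives of the sample paths to prove consistency. The principle that a small cover of a likely set forces a large centered ball probability underlies [8] and the link between quantization and small deviations [3, 6]. Lemma 2.3 combines the kernel approximation of [11] with the standard inequality for shifted balls (cf. [9]); we prove both. Bounding the likelihood cell by cell and taking square roots is in the tradition of Wong and Shen [15], Barron, Schervish and Wasserman [2], and Walker [14].

Section 2 treats the prior, and Section 3.1 completes the proof. The remaining subsections give the analogues for regression and classification, and explain how the positivity assumption on the spectral density in [11] must be read. We do not consider the separate result of [11] on integrated Brownian motion.

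We write $\|\cdot\|$ for the uniform norm on $[0,1]$, and $\hat u(\lambda)=\int e^{-it\lambda}u(t)\,dt$. With $\underline\alpha$ the largest integer strictly below $\alpha$, a function is of class $C^\alpha$ if its derivative of order $\underline\alpha$ exists and is Hölder of order $\alpha-\underline\alpha$. Constants $C$, and those implied by $\lesssim$, may change from line to line. They may depend on the law of $W$, on $\alpha$ and on the true parameter, but not on $n$, $c$ or the number $M$ below.

## 2. Prior processes

Let $W=(W_t:t\ge0)$ be a centered stationary Gaussian process with covariance $\mathbb EW_sW_t=\int e^{i(s-t)\lambda}\,d\mu(\lambda)$, where the spectral measure $\mu$ has an even Lebesgue density $f$. The conditions are that, for some $\delta,\kappa,\rho>0$,

$$K:=\int e^{\delta|\lambda|}\,d\mu(\lambda)<\infty,\tag{2.1}$$

$$f\ge\kappa\quad\text{on }[-\rho,\rho].\tag{2.2}$$

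These are the conditions used in the proof in [11]; see Section 3.4.

The functions $g\in L_2(\mu)$ with $g(-\lambda)=\overline{g(\lambda)}$ form a real Hilbert space. Let $g\mapsto Z(g)$ be a linear isometry from this space to a space of centered, jointly Gaussian real variables. As only the law of $W$ matters, we may take $W_t=Z(e_t)$, where $e_t(\lambda)=e^{it\lambda}$. By (2.1) and Kolmogorov's criterion we may also take the sample paths continuous.

### 2.1. A partition of the path space

**Lemma 2.1.** *Assume (2.1). There is an $n_0\ge3$ such that, for every integer $n\ge n_0$ and every $c\in[1/n,1]$, the space $C[0,1]$ has a Borel partition $B_0,B_1,\dots,B_N$ with*

$$\Pr(W^c\in B_0)\le e^{-2n},\qquad \operatorname{diam}B_\nu\le\frac1n\quad(\nu\ge1),\qquad \log N\lesssim\frac{\log^2n}{c}.$$

*Proof.* Put $r=\delta/8$ and $m=\lceil1/(rc)\rceil$. The intervals $[lr,(l+1)r]$ with $0\le l<m$ cover $[0,1/c]$. For $j\ge0$ let $\xi_{lj}=Z(g_{lj})$, where $g_{lj}(\lambda)=e^{ilr\lambda}(ir\lambda)^j/j!$. The inequality $x^j/j!\le e^x$ at $x=4r|\lambda|$ gives $|g_{lj}(\lambda)|\le4^{-j}e^{\delta|\lambda|/2}$, so that $\mathbb E\xi_{lj}^2\le K16^{-j}$. Applying $Z$ to the expansion $e_{(l+s)r}=\sum_jg_{lj}s^j$, which converges in $L_2(\mu)$, we get

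$$W_{(l+s)r}=\sum_{j\ge0}\xi_{lj}s^j,\qquad0\le s\le1.\tag{2.3}$$

Since $\mathbb E\sum_j|\xi_{lj}|<\infty$, both sides are continuous, and almost surely (2.3) holds for all $s$ at once.

Let $R=\sup_{l,j}2^j|\xi_{lj}|$. A union bound gives, for $x\ge\sqrt{2K}$,

$$\Pr(R>x)\le2m\sum_{j\ge0}e^{-4^jx^2/(2K)}\le4m\,e^{-x^2/(2K)}.\tag{2.4}$$

As $m\lesssim1/c\le n$, we have $\Pr(R>n)\le e^{-2n}$ for large $n$.

Suppose that $R\le n$. In (2.3) drop the terms with $j\ge k:=\lceil3\log_2n\rceil$, and round the other coefficients to multiples of $n^{-2}$ in $[-n,n]$. For large $n$ the error is at most

$$2n2^{-k}+kn^{-2}\le\frac{k+2}{n^2}\le\frac1{2n}.$$

Thus $W^c$ is within $1/(2n)$ of one of a fixed list of $N=(2n^3+1)^{mk}$ piecewise polynomials. Let $B_\nu$ consist of the continuous functions that are within this distance of the $\nu$th member of the list and of no earlier member, and let $B_0$ be the rest. $\square$

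### 2.2. Prior mass

In the next two lemmas $n$, $c$ and $N$ are as in Lemma 2.1.

**Lemma 2.2.** *Under (2.1) we have $\Pr(\|W^c\|\le1/n)\ge1/(2N)$.*

*Proof.* If $\tilde W^c$ is an independent copy of $W^c$, then $(W^c-\tilde W^c)/\sqrt2$ has the law of $W^c$. Its norm is at most $1/n$ when both copies lie in the same $B_\nu$ with $\nu\ge1$. Hence, by the Cauchy–Schwarz inequality,

$$\Pr\Big(\|W^c\|\le\frac1n\Big)\ge\sum_{\nu=1}^N\Pr(W^c\in B_\nu)^2\ge\frac{(1-e^{-2n})^2}{N}\ge\frac1{2N}.\qquad\square$$

The choice $n=\lceil1/(c\varepsilon)\rceil$ gives $-\log\Pr(\|W^c\|\le\varepsilon)\lesssim c^{-1}\log^2(1/(c\varepsilon))$ for all $c\le1$ and $\varepsilon\le1/n_0$. This recovers the small deviation bound of [11, Theorem 2.4]. Next we move the ball to the true parameter.

**Lemma 2.3.** *Assume (2.1) and (2.2), and let $w_0\in C^\alpha[0,1]$. Then, for some constant $C$,*

$$\Pr\Big(\|W^c-w_0\|\le Cc^\alpha+\frac1n\Big)\ge\exp\Big(-\frac{C\log^2n}{c}\Big).$$

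*Proof.* Extend $w_0$ to a compactly supported $C^\alpha$ function on $\mathbb R$, using its Taylor polynomials at $0$ and $1$ and a smooth cutoff. Choose $\psi$ such that $\hat\psi$ is smooth, even, $[0,1]$-valued, supported in $[-\rho,\rho]$ and equal to $1$ near $0$. Then $\psi$ is real and rapidly decreasing, it integrates to $1$, and its moments of all positive integer orders vanish. Put

$$v(t)=\int\psi(s)\,w_0(t-cs)\,ds,\qquad u(t)=v(ct).$$

Taylor's formula gives $\|v-w_0\|\lesssim\int|\psi(s)|\,|cs|^\alpha\,ds\lesssim c^\alpha$. As $u$ is the convolution of $\psi$ and $w_0(c\,\cdot)$, its Fourier transform vanishes outside $[-\rho,\rho]$, and $\int|\hat u|^2\le2\pi c^{-1}\int w_0^2$ by Plancherel's identity.

Let $Y=Z(g)$, where $g=\overline{\hat u}/(2\pi f)$ on $[-\rho,\rho]$ and $g=0$ elsewhere. By (2.2) and Fourier inversion,

$$\mathbb EY^2\le\frac1{4\pi^2\kappa}\int|\hat u|^2\lesssim\frac1c,\qquad \mathbb EYW^c_t=\frac1{2\pi}\int e^{it\lambda/c}\,\hat u(\lambda)\,d\lambda=v(t).$$

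For every linear combination $V$ of values of $W^c$ we have $\mathbb Ee^Ve^{-Y-\mathbb EY^2/2}=e^{\mathbb EV^2/2-\mathbb EVY}$. So reweighting by $e^{-Y-\mathbb EY^2/2}$ turns the law of $W^c$ into that of $W^c-v$, and

$$\Pr\Big(\|W^c-v\|\le\frac1n\Big)=e^{-\mathbb EY^2/2}\,\mathbb E\big[e^{-Y}1_{\{\|W^c\|\le1/n\}}\big].$$

Since $(Y,W^c)$ and $(-Y,-W^c)$ have the same law, we may replace $e^{-Y}$ by $\cosh Y\ge1$. By Lemma 2.2 the right side is then at least $e^{-C/c}/(2N)$. The bounds on $\log N$ and $\|v-w_0\|$ finish the proof. $\square$

## 3. Posterior contraction rates

From now on $W$ satisfies (2.1) and (2.2) unless stated otherwise, $c_n\to0$ are positive constants, $\Pi_n$ is the law of $W^{c_n}$ on $C[0,1]$, and $\varepsilon_n$ is given by (1.1). Expectation under the true distribution of the data is denoted by $\mathbb E_0$.

### 3.1. Density estimation

Let $X_1,\dots,X_n$ be independent with density $p_0$ on $[0,1]$. The prior on densities is the image of $\Pi_n$ under $w\mapsto p_w=e^w/\int_0^1e^w$. The Hellinger distance $h$ is given by $h^2(p,q)=\int(\sqrt p-\sqrt q)^2$.

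**Theorem 3.1.** *Let $\alpha>0$ and $w_0:=\log p_0\in C^\alpha[0,1]$. There is a constant $C$ such that, for all $M\ge2$ and all large $n$,*

$$\mathbb E_0\Pi_n\big(w:h(p_w,p_0)>M\varepsilon_n\mid X_1,\dots,X_n\big)\le e^{-(M^2-C)n\varepsilon_n^2/3}.$$

*In particular, the left side tends to zero for every sufficiently large $M$. For $c_n=(\log^2n/n)^{1/(1+2\alpha)}$ the rate is $\varepsilon_n=(n/\log^2n)^{-\alpha/(1+2\alpha)}$.*

*Proof.* The likelihood ratio $L_w=\prod_{i=1}^n(p_w/p_0)(X_i)$ has mean one and satisfies

$$L_w\le e^{2n\|w-v\|}L_v,\qquad \mathbb E_0\sqrt{L_w}\le e^{-nh^2(p_w,p_0)/2},\qquad \mathbb E_0L_w^{-1}\le e^{2n\|w-w_0\|^2}.\tag{3.1}$$

The first bound holds because $\|\log(p_w/p_v)\|\le2\|w-v\|$, and the second because $\int\sqrt{p_wp_0}=1-h^2(p_w,p_0)/2$. For the third put $g=w-w_0$. Then $p_0/p_w=e^{-g}\int e^gp_0$, so by symmetry

$$\mathbb E_0\frac{p_0}{p_w}(X_1)=\mathbb E_0e^{g(X_2)-g(X_1)}=\mathbb E_0\cosh\big(g(X_2)-g(X_1)\big)\le e^{2\|g\|^2}.$$

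Let $A=\{w:h(p_w,p_0)>M\varepsilon_n\}$. We may assume that $M^2\varepsilon_n^2\le2$, since otherwise $A$ is empty. For large $n$ it then follows from (1.1) that $1/n\le c_n\le1$, so the lemmas of Section 2 apply. Note also that $1/n\le\varepsilon_n$ and $c_n^{-1}\log^2n\le n\varepsilon_n^2$. The posterior mass of $A$ is $S/D$, where

$$S=\int_AL_w\,d\Pi_n(w),\qquad D=\int L_w\,d\Pi_n(w).$$

For each $\nu\ge1$ such that $B_\nu$ meets $A$, pick $v_\nu\in A\cap B_\nu$. The first bound in (3.1) gives $S\le\int_{B_0}L_w\,d\Pi_n(w)+e^2\sum_\nu L_{v_\nu}$. By subadditivity of the square root, Jensen's inequality and the second bound in (3.1),

$$\mathbb E_0\sqrt S\le\sqrt{\Pi_n(B_0)}+eNe^{-M^2n\varepsilon_n^2/2}\le(1+eN)\,e^{-M^2n\varepsilon_n^2/2}.\tag{3.2}$$

By Lemma 2.3 the ball $U=\{w:\|w-w_0\|\le C\varepsilon_n\}$ has prior mass at least $e^{-Cn\varepsilon_n^2}$. The Cauchy–Schwarz inequality gives $\Pi_n(U)^2\le D\int_UL_w^{-1}\,d\Pi_n(w)$. Hence, by the third bound in (3.1),

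$$\mathbb E_0D^{-1}\le\frac{\sup_{w\in U}\mathbb E_0L_w^{-1}}{\Pi_n(U)}\le e^{Cn\varepsilon_n^2}.\tag{3.3}$$

Finally $S/D\le1$, so Hölder's inequality yields

$$\mathbb E_0\frac SD\le\mathbb E_0\Big(\frac SD\Big)^{1/3}\le\big(\mathbb E_0\sqrt S\big)^{2/3}\big(\mathbb E_0D^{-1}\big)^{1/3}.\tag{3.4}$$

Inserting (3.2) and (3.3), and using $\log N\lesssim n\varepsilon_n^2$, we obtain the stated bound. It tends to zero if $M^2>C$, because $n\varepsilon_n^2\ge\log^2n$. $\square$

### 3.2. Fixed design regression

Let $Y_i\sim N(w_0(t_i),\sigma_0^2)$ be independent, for given points $t_i\in[0,1]$, with $w_0\in C^\alpha[0,1]$ and $\sigma_0\in[a,b]\subset(0,\infty)$. Give $w$ the prior $\Pi_n$. Independently, give $\sigma$ either the point mass at $\sigma_0$ or a prior on $[a,b]$ with a density bounded away from zero. Write $\|w\|_n^2=n^{-1}\sum_iw(t_i)^2$ and $d(w,\sigma)=\|w-w_0\|_n+|\sigma-\sigma_0|$. If $\varepsilon_n\to0$, then for large $M$

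$$\mathbb E_0\Pi_n\big((w,\sigma):d(w,\sigma)>M\varepsilon_n\mid Y_1,\dots,Y_n\big)\to0.$$

To prove this we replace (3.1) by three direct computations with the $N(x,\sigma^2)$ densities $\phi_{x,\sigma}$:

$$\frac{\phi_{x,\sigma}}{\phi_{y,s}}\le\frac s\sigma\exp\frac{(x-y)^2}{2(s^2-\sigma^2)}\qquad(s>\sigma),$$

$$\int\sqrt{\phi_{x,\sigma}\phi_{y,s}}\le\exp\Big(-\frac{(x-y)^2+(\sigma-s)^2}{4(\sigma^2+s^2)}\Big),$$

$$\int\frac{\phi_{y,s}^2}{\phi_{x,\sigma}}=\frac{\sigma^2}{s\sqrt{2\sigma^2-s^2}}\exp\frac{(x-y)^2}{2\sigma^2-s^2}\qquad(2\sigma^2>s^2).$$

Split $[a,b]$ into $O(n)$ intervals $I$ of length at most $1/n$, and use the cells $B_\nu\times I$ with $\nu\ge1$. Suppose a cell contains a point $(v,\tau)$ with $d(v,\tau)>M\varepsilon_n$. The first formula gives $L_{w,\sigma}\le e^{4/a}L_{v,\tau+2/n}$ throughout the cell. The second gives $\mathbb E_0L_{v,\tau+2/n}^{1/2}\le e^{-\gamma M^2n\varepsilon_n^2}$ for large $n$, with $\gamma>0$ depending only on $b$. As in (3.2), it follows that $\mathbb E_0\sqrt S\lesssim nNe^{-\gamma M^2n\varepsilon_n^2}$ for large $n$.

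The set $U\times\{|\sigma-\sigma_0|\le1/n\}$ has prior mass at least a multiple of $\Pi_n(U)/n$, and on it the third formula gives $\mathbb E_0L_{w,\sigma}^{-1}\le e^{Cn\varepsilon_n^2}$. So the bound on $\mathbb E_0D^{-1}$ in (3.3) persists, and (3.4) proves the claim.

### 3.3. Classification

Let $(X_i,Y_i)$ be independent, with $X_i$ distributed according to $G$ on $[0,1]$, $Y_i\in\{0,1\}$ and $\Pr(Y_i=1\mid X_i)=\Psi(w_0(X_i))$. Here $\Psi$ is the logistic function and $w_0\in C^\alpha[0,1]$. Relative to the product of $G$ and counting measure, the model densities are $p_w(x,y)=e^{yw(x)}/(1+e^{w(x)})$.

For fixed $x$ these are again normalized exponentials. So (3.1) holds by the same argument, applied conditionally on $x$ for the third bound, and the proof of Theorem 3.1 goes through unchanged. Since $|q-q'|\le2|\sqrt q-\sqrt{q'}|$ on $[0,1]$, we conclude that for large $M$

$$\mathbb E_0\Pi_n\big(w:\|\Psi(w)-\Psi(w_0)\|_{L_2(G)}>M\varepsilon_n\mid(X_1,Y_1),\dots,(X_n,Y_n)\big)\to0.$$

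### 3.4. The condition on the spectral density

Theorem 3.1 of [11] speaks of a positive spectral density, while its proof invokes Lemma 2.2 of that paper, which assumes (2.2). Every continuous positive density satisfies (2.2). The following example, which is not needed for the preceding proofs, shows that the hypothesis cannot be read as pointwise positivity alone.

Take $f(\lambda)=\lambda^4e^{-\lambda^2}$ for $\lambda\ne0$ and $f(0)=1$. In the setting of Section 3.1 let $\alpha=1$, so that the optimal scaling gives $c_n=\varepsilon_n=(\log^2n/n)^{1/3}$, and let $w_0$ be nonconstant. Choose a smooth $\chi$ with compact support in $(0,1)$ such that $\int\chi=0$ and $\int\chi w_0=1$. The variance of $\int\chi W^c$ is $\int|\hat\chi(\lambda/c)|^2f(\lambda)\,d\lambda\lesssim c^5$. Together with (2.4) and $\|W^c\|\le2R$, this shows that for large $n$ the set

$$F=\Big\{w:\Big|\int\chi w\Big|>\frac12\ \text{ or }\ \|w\|>n^{3/5}\Big\}$$

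has prior mass at most $e^{-\gamma n^{6/5}}$, for some $\gamma>0$. Lemma 2.2 and the first bound in (3.1) give $D\ge e^{-2n\|w_0\|-2}/(2N)\ge e^{-Cn}$. So the expected posterior mass of $F$ is at most $e^{Cn}\Pi_n(F)\to0$.

Now let $w\notin F$ and $q=\sqrt{p_w/p_0}$. Where $q\ge1/2$ we have $|\log q|\le2|q-1|$. Elsewhere $|\log q|\le\|w-w_0\|\le4\|w-w_0\|(q-1)^2$. As $p_0$ is bounded away from zero,

$$\frac12\le\Big|\int\chi\,(w-w_0)\Big|=2\Big|\int\chi\log q\Big|\lesssim h(p_w,p_0)+n^{3/5}h^2(p_w,p_0).$$

The posterior therefore concentrates at Hellinger distance at least a multiple of $n^{-3/10}$ from $p_0$, which is of larger order than $\varepsilon_n$.
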